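# The query budget of black-box model classification under the spectral rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The discriminative factorization bounds the query budget for classifying black-box models through the nonnegative rank of the query-model matrix. The singular value decomposition used to estimate it returns the ordinary rank $k$, which can be arbitrarily smaller. We ask how many random queries are needed when one knows only $k$ and a bound $\rho$ on the probability that two distinct models agree on a query. The standard sample-compression answer is $k/(1-\rho)$. We show that the nonnegativity of distances lowers it. For tasks in general position the worst-case budget is $(c(\rho)k+O(\sqrt k))/(1-\rho)$, where

$$c(\rho)=\max_{0<s\le\rho}\ \frac{1-s^2}{2s}\ln\frac1{1-s}.$$

This constant rises from $1/2$ to about $0.541$ and is flat for $\rho\ge0.307$. For arbitrary tasks the constant is at most $\sqrt3/2$, and it tends to $1/2$ as $\rho\to0$. The main tool is a weighted upper bound theorem for polytopes: a set containing each vertex $v$ independently with probability $s_v$ can typically be a simplicial face only in dimension about $\sum_v 2s_v/(1+s_v)$ or more. A cyclic polytope attains this threshold.

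## 1 Introduction

Helm, Ohata and Priebe [1] classify a black-box model by comparing its responses on $m$ random queries with those of labeled models. Their guarantee depends on the discriminative rank $r$, the least number of nonnegative terms in a factorization of the query-model matrix $E$. They estimate $r$ from the singular values of $E$.

Singular values determine the linear rank $k$, while $r$ is the nonnegative rank. Even for $k=3$, the value of $r$ is unbounded. An auditor who knows the spectrum exactly is therefore left with a question: *what query budget does the spectrum certify?*

Linear algebra suggests $k$ informative queries, since that many are needed to span the row space. But a distance cannot change sign, so its zeros behave like double roots, which suggests $k/2$. Neither guess is correct. Our contributions are as follows.

1. **The worst-case budget.** For tasks in general position we find the leading constant for every $\rho$ (Theorem 1). Below this budget, some task with Bayes risk zero is classified at chance, however many labeled models are available.
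2. **A threshold for every query distribution.** We introduce the *load* of a random query set. The worst-case transition occurs when the load equals $k$, within a window of width $O(\sqrt k)$ (Theorem 2). This follows from a weighted upper bound theorem (Theorem 3), which also gives the optimal number of measurements for nonnegative sparse recovery under a non-uniform prior.
3. **A bound for arbitrary tasks.** With no position assumption, we lower the constant from $1$ to $\sqrt3/2$ and determine its limit as $\rho\to0$ (Theorem 4).

### 1.1 Related work

**Query and sample complexity.** The bound $\sum_{\ell\le r}\rho_\ell^m$ of [1] requires a nonnegative factorization and its zero-set probabilities $\rho_\ell$. In terms of $k$ alone, the best bound we know on the failure probability is the binomial tail (1) below. It is the analogue of the scenario bound of Campi and Garatti [2]. Related bounds hold for intersection-closed classes [3] and stable compression schemes [4]. It cannot be improved for matrices with entries of both signs, so any gain must use nonnegativity.

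**Random faces of polytopes.** McMullen's upper bound theorem [5] says that cyclic polytopes [6] maximize the number of faces of each dimension. For simplicial polytopes, it settles the question of Theorem 3 when all vertices are sampled with the same probability. Wagner and Welzl [7] and Leroux [8] develop probabilistic counterparts for distributions without atoms. Face counts do not settle the case of unequal probabilities, which is unavoidable here because the query distribution is arbitrary. Thresholds for Gaussian matrices are known for uniform [9] and non-uniform [10] supports. To our knowledge, the non-uniform optimum over all matrices had not been determined.

**Face rings.** Bounding faces through Hilbert series goes back to Stanley [11]. Our Lemma 1 rests on the characteristic-two anisotropy of Papadakis and Petrotou [12] and on its link to the van Kampen obstruction. Adiprasito and Hakavuori establish that link, and the resulting vanishing of stresses for fully generic parameters [13, Theorems B and 8.3]. Oba [14] uses parameters with a block pattern of zeros. We need a staircase pattern, so we reprove the lemma in that form. The new steps are the passage from a staircase to a non-uniform product measure, the choice of staircase, and the resulting thresholds.

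## 2 Motivation and setting

Let $\mathcal Q$ be a finite set of queries with distribution $\Pi$, and let $\mathcal F$ be a finite set of models. As in [1], a model $f$ is identified with its embedded response distributions $\{P_f(q)\}_{q\in\mathcal Q}$, which are compared by a metric $d_P$. The query-model matrix is

$$E_{q,(f,f')}=d_P^2\big(P_f(q),P_{f'}(q)\big).$$

We call its linear rank the *spectral rank*. The *agreement set* of two distinct models is

$$Z(f,f')=\{q:E_{q,(f,f')}=0\}.$$

A *$(k,\rho)$-task* has spectral rank at most $k$ and satisfies $\Pi(Z(f,f'))\le\rho$ for all $f\ne f'$. Each agreement set lies in a zero set of any discriminative factorization. A task with the parameters of [1] is therefore an $(r,\max_\ell\rho_\ell)$-task.

### 2.1 Model classification and risk

Models carry binary labels. Let $L^*$ be the Bayes risk given the response distributions on all of $\mathcal Q$. Let $L^*_Q$ be the Bayes risk given only those on a multiset $Q$ of $m$ independent draws from $\Pi$.

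We say that $Q$ *separates* if it lies in no agreement set, and that it *fails* otherwise. If $Q$ separates, then $L_Q^*=L^*$. The term $\sum_\ell\rho_\ell^m$ in [1] is a bound on the probability of failure.

In the worst case, failure means chance-level classification. To see this we adapt the parity construction of [1, §4.1].

**Parity tasks.** Let $A$ be a nonnegative matrix with rows indexed by $\mathcal Q$ and with $n$ columns, none of them zero. Let $d_P^2$ be the energy distance. It is a positive definite quadratic form on the signed measures of total mass zero on $n+1$ fixed points. Choose an orthonormal basis $\mu_1,\dots,\mu_n$, let $P_0$ be uniform on the points, and for small $\varepsilon>0$ set

$$P_{f_\tau}(q)=P_0+\varepsilon\sum_i\tau_i\sqrt{A_{qi}}\,\mu_i,\qquad \tau\in\{0,1\}^n.$$

Draw $\tau$ uniformly and label $f_\tau$ by its parity. Up to the factor $\varepsilon^2$, the columns of $E$ are the subset sums of the columns of $A$. Thus $\operatorname{rank}E=\operatorname{rank}A$ and $L^*=0$. If $Q$ fails, some column $i$ of $A$ vanishes on $Q$. The responses then do not depend on $\tau_i$, so $L_Q^*=1/2$.

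Let $m^*(k,\rho,\delta)$ be the least $m$ for which every $(k,\rho)$-task has failure probability at most $\delta$. While the queries drawn so far fail, the next row leaves their span with probability at least $1-\rho$. Hence

$$\mathbb P[Q\text{ fails}]\le\mathbb P[\operatorname{Bin}(m,1-\rho)<k],\tag{1}$$

and $(1-\rho)m^*\le k+O(\sqrt k)$ for fixed $\delta$.

### 2.2 Motivating example: polynomial distances

Take queries $0,1,\dots,N$, where query $0$ is orthogonal, meaning that its row is zero. Give it mass $1/2$ and spread the remaining mass evenly. Consider the parity task with columns $(q-v)^2$ on $q\in[N]$, one for each $v\in[N]$. This is a standard example with $k=3$ and $r\ge\log_2N$ [15].

Every nonzero vector in the column space vanishes with probability at most $1/2+1/N$. For large $N$, putting the spectral quantities into the bound of [1] therefore gives about $3\cdot2^{-m}$. The actual probability of chance-level classification tends to $(m+1)2^{-m}$.

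At rank $k$, products of such factors can vanish on any $\lfloor(k-1)/2\rfloor$ queries. One can do better, because $(q-v)(q-v-1)$ is nonnegative on the integers and hides two adjacent queries for the same cost in degree. A smaller pool produces more adjacent pairs, but it also produces more repeated draws. The constant $0.541$ comes from balancing these effects, at $N\approx2.13k$. We will show that no other task in general position is asymptotically harder.

## 3 The query load

Two queries with nonzero rows have the same *type* if their rows of $E$ are proportional. Write $\pi_1,\dots,\pi_N$ for the masses of the types. The remaining mass belongs to orthogonal queries.

**Definition 1.** The *load* of $m$ random queries is

$$\Phi(m)=\sum_{v=1}^N\varphi(m\pi_v),\qquad \varphi(w)=\frac{2(1-e^{-w})}{2-e^{-w}}.$$

A rare type contributes about two units per expected draw. A type that is almost sure to be drawn contributes one unit in total.

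**Assumption 1 (General position).** The types within each agreement set are linearly independent.

This holds when any $\operatorname{rank}E$ distinct types are independent. It places no limit on the number of orthogonal queries or of queries of one type. Write $m^*_{\rm gp}(k,\rho,\delta)$ for the worst-case budget among tasks satisfying Assumption 1.

### 3.1 Theoretical results

Throughout, $0<\rho<1$, $0<\delta\le1/2$, and $C$ denotes an absolute constant. Put

$$\psi(s)=\frac{1-s^2}{2s}\ln\frac1{1-s}=\frac12+\frac s4-\sum_{n\ge2}\frac{s^n}{n^2-1}.\tag{2}$$

This function is strictly concave, with maximizer $s^*\approx0.3068$. Thus $c(\rho)=\psi(\min\{\rho,s^*\})$. All proofs are in Appendix A.

**Theorem 1.** *The worst-case budget in general position satisfies*

$$c(\rho)k-C\sqrt k\ \le\ (1-\rho)\,m^*_{\rm gp}(k,\rho,\delta)\ \le\ c(\rho)k+C\Big(\sqrt{k\ln(1/\delta)}+\ln(1/\delta)\Big).$$

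*More precisely, if $K=m(1-\rho)/c(\rho)\ge k+2$, then every $(k,\rho)$-task satisfying Assumption 1 has*

$$\mathbb P[Q\text{ fails}]\le6\exp\Big(-\frac{(K-k-2)^2}{80K}\Big).$$

When the type masses are known, the load gives the threshold for that distribution.

**Theorem 2.** *Fix type masses $\pi_1,\dots,\pi_N$ and write $\Phi=\Phi(m)$.*

*(a) If $\Phi\ge k+2$, every task with these masses, spectral rank at most $k$ and Assumption 1 has*

$$\mathbb P[Q\text{ fails}]\le6\exp\Big(-\frac{(\Phi-k-2)^2}{8\Phi}\Big).$$

*(b) If $N\ge k\ge3$, there is such a task with $L^*=0$ for which, whenever $\Phi\le k-1$,*

$$\mathbb P[L^*_Q=1/2]\ge1-2\exp\Big(-\frac{(k-1-\Phi)^2}{4k}\Big).$$

Both results come from a geometric statement. For $y\in\mathbb R^N$, let $y^+$ and $y^-$ be the sets of coordinates where $y$ is positive and negative. A simplicial complex $\Gamma$ on $[N]$ is *Radon-free in $\mathbb R^k$* if there are $a_1,\dots,a_N\in\mathbb R^k$ such that

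$$\sum_vy_va_v=0\ \text{ and }\ y^+,y^-\in\Gamma\quad\Longrightarrow\quad y=0.$$

The simplicial faces of any $(k-1)$-polytope form such a complex. Let $\mathcal C_k$ consist of the subsets of $[N]$ that can be covered by at most $(k-1)/2$ pairs of consecutive integers. These are faces of the cyclic polytope with $a_v=(1,v,\dots,v^{k-1})$.

**Theorem 3 (Weighted upper bound theorem).** *Let $S$ contain each $v\in[N]$ independently with probability $s_v$, where $s_1\le\dots\le s_N<1$. Put $\Phi=\sum_v2s_v/(1+s_v)$.*

*(a) If $\Gamma$ is Radon-free in $\mathbb R^k$ and $\Phi\ge k+2$, then*

$$\mathbb P[S\in\Gamma]\le\exp\Big(1-\frac{(\Phi-k-2)^2}{8\Phi}\Big).$$

*(b) If $\Phi\le k-1$, then*

$$\mathbb P[S\notin\mathcal C_k]\le\exp\Big(-\frac{(k-1-\Phi)^2}{4k}\Big).$$

The threshold is additive over vertices. To leading order, no polytope gains by coupling frequently sampled vertices with rarely sampled ones. The same conclusion applies to compressed sensing.

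**Corollary 1.** *Let $x\ge0$ be a random vector with support $S$ as in Theorem 3. Consider matrices $A$ for which, with probability at least $1/2$, $x$ is the only nonnegative solution $x'$ of $Ax'=Ax$. The least number of rows of such a matrix is $\Phi+O(\sqrt\Phi+1)$.*

Our last result drops Assumption 1.

**Theorem 4.** *For arbitrary tasks,*

$$(1-\rho)\,m^*(k,\rho,\delta)\le\min\Big\{\frac{\sqrt3}{2}k+\frac{C\sqrt k}{\delta},\ \ \Big(\frac12+C\rho^{1/3}\Big)k+\frac{C\sqrt k}{\delta\rho^{1/3}}\Big\}.$$

Since $m^*\ge m^*_{\rm gp}$, the constant $1/2$ is sharp.

## 4 Discussion

The spectral rank does certify a query budget. That budget is linear in $k$, whereas substituting $k$ for $r$ in [1] predicts logarithmic growth. Nonnegativity saves a constant fraction of the budget given by (1), and in general position it saves almost half:

| $\rho$ | $\to0$ | $0.1$ | $0.2$ | $\ge s^*$ |
|---|---|---|---|---|
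| $c(\rho)$ | $0.5000$ | $0.5215$ | $0.5355$ | $0.5410$ |

The change at $s^*$ reflects the structure of the extremal tasks. Below $s^*$ they have no orthogonal queries, and the pool shrinks as $\rho$ grows. Above $s^*$ the pool stays at about $2.13k$ types, and all further agreement comes from orthogonal queries.

### Limitations and future work

*(i) Degenerate tasks.* We have not determined the constant for arbitrary tasks at fixed $\rho$. It lies between $c(\rho)$ and $\sqrt3/2$. The constant $c(\rho)$ does persist if each agreement set has only $o(k)$ independent linear relations among its types (see the remark in Appendix A.3).

*(ii) Exact zeros.* Like [1], we work with exact agreement and with the population matrix. We do not bound the number of labeled models or repeated responses needed.

*(iii) Small rank.* The improvement over (1) is asymptotic in $k$. At rank one, which [1] estimates for its three auditing tasks, the spectral and discriminative ranks coincide.

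## Appendix A: Proofs of the theoretical results

We prove an algebraic lemma, then Theorems 3, 2, 1 and 4 in that order.

### A.1 Vanishing monomials

Let $\Gamma$ be Radon-free in $\mathbb R^k$. Fix an integer $j$ with $2j>k$, and indices $1\le b_1\le\dots\le b_{2j}\le N$. Let $T=(t_{iv})$ be the $2j\times N$ matrix whose entries are independent indeterminates for $v\le b_i$ and zero for $v>b_i$. Put

$$\mathbb K=\mathbb F_2(t_{iv}),\qquad\theta_i=\sum_vt_{iv}x_v,\qquad\Theta=(\theta_1,\dots,\theta_{2j})\subset\mathbb K[x_1,\dots,x_N].$$

Write $x_G=\prod_{v\in G}x_v$. The face ring is $R=\mathbb K[x]/I_\Gamma$, where $I_\Gamma=(x_G:G\notin\Gamma)$. The monomials with support in $\Gamma$ form a basis of $R$.

**Lemma 1.** *If $v_i\le b_{2i-1}$ for $i=1,\dots,j$, then $x_{v_1}\cdots x_{v_j}\in I_\Gamma+\Theta$. The $v_i$ need not be distinct.*

*Proof.* By adding indices that belong to no face, we may assume $N>2j$. Let $\mathcal S$ be the space of linear functionals on forms of degree $j$ that vanish on the degree-$j$ part of $\Theta$.

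For a $2j$-set $U\subset[N]$, let $[U]$ be the corresponding minor of $T$. Let $U_o$ and $U_e$ be the elements of $U$ in odd and even positions. Define a bilinear form on $\mathcal S$ by

$$\langle\sigma,\sigma'\rangle=\sum_U[U]\,\sigma(x_{U_o})\,\sigma'(x_{U_e}).$$

*Step 1: the form is symmetric.* Triangulate $S^{N-1}$ as the boundary of the cross-polytope. Its faces are pairs $(G,G')$ of disjoint sets, listing the positive and the negative coordinates. Consider the $(2j-1)$-chain

$$z(\sigma,\sigma')=\sum_{|G|=|G'|=j}[G\cup G']\,\sigma(x_G)\,\sigma'(x_{G'})\,(G,G').$$

For $|H|=j-1$, the coefficient of $(H,G')$ in its boundary is

$$\sigma'(x_{G'})\ \sigma\Big(x_H\sum_v\det(T_H,T_v,T_{G'})\,x_v\Big),$$

where subscripts select columns of $T$. The sum may run over all $v$, because a repeated column makes the determinant zero. Expanding along the column $T_v$ shows that the inner sum is a linear combination of the $\theta_i$, so the coefficient vanishes. The same holds with the two signs exchanged. Hence $z$ is a cycle, and it is a boundary because $0<2j-1<N-1$.

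Let $\operatorname{alt}$ be the cochain that equals one on faces with $2j$ alternating signs and zero on the others. A sequence of $2j+1$ signs with at most one pair of equal neighbors has exactly two alternating one-element deletions. Any other such sequence has none. So $\operatorname{alt}$ is a cocycle in characteristic two, and

$$0=\operatorname{alt}(z(\sigma,\sigma'))=\langle\sigma,\sigma'\rangle+\langle\sigma',\sigma\rangle.$$

*Step 2: if $\sigma\in\mathcal S$ also vanishes on $I_\Gamma$, then $\langle\sigma,\sigma\rangle=0$.* The cycle $z(\sigma,\sigma)$ is antipodally symmetric. Counting each antipodal pair of faces once gives a cycle $\bar z$ in $\mathbb{RP}^{N-1}$. The cocycle $\operatorname{alt}$ also descends, and $\operatorname{alt}(\bar z)=\langle\sigma,\sigma\rangle$.

Let $D=\{y\in\mathbb R^N:\sum_v y_va_v=0\}$. Every face $(G,G')$ in the support of $\bar z$ has $G,G'\in\Gamma$, so this support misses the projectivization of $D$. The complement of that projective subspace is either empty or deformation retracts onto the projectivization of $D^\perp$. The latter has dimension at most $k-1<2j-1$. Hence $\bar z$ is a boundary, and $\operatorname{alt}(\bar z)=0$.

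*Step 3: a sum of squares.* Call a map $\iota:[2j]\to[N]$ *even* if all its fibers have even size. For such a map put $x^{\iota/2}=\prod_vx_v^{|\iota^{-1}(v)|/2}$. We claim that every $\sigma\in\mathcal S$ satisfies

$$\langle\sigma,\sigma\rangle=\sum_{\iota\text{ even}}\Big(\prod_it_{i\iota(i)}\Big)\,\sigma(x^{\iota/2})^2.\tag{3}$$

This is a form of the Parseval–Rayleigh identity discussed in [13].

By Step 1, both sides are additive in $\sigma$. Both also scale quadratically. Since $\mathbb K$ is infinite, $\mathcal S$ is spanned by evaluations at points $y\in\ker T$, so it suffices to check (3) for these.

Give a map $\iota$ the weight $\prod_it_{i\iota(i)}y_{\iota(i)}$. The left side of (3) is then the total weight of the injective maps, and the right side is the total weight of the even maps. For a partial matching $M$ of $[2j]$, let $W_M$ be the total weight of the maps that are constant on each matched pair. If $i$ is unmatched, $W_M$ has the factor $\theta_i(y)=0$. Therefore

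$$\sum_{M}W_M=\sum_{M\text{ perfect}}W_M.$$

The number of partial matchings of an $n$-set is congruent to $n!$ modulo two, so it is odd exactly when $n\le1$. The number of perfect matchings is odd exactly when $n$ is even. Applying this to each fiber, the first sum counts the injective maps and the second counts the even maps. This proves (3).

*Step 4: conclusion.* Let $\sigma\in\mathcal S$ vanish on $I_\Gamma$. By Step 2, the right side of (3) is zero. The nonzero products $\prod_it_{i\iota(i)}$ are distinct squarefree monomials, so they are linearly independent over the subfield of squares of $\mathbb K$. Thus $\sigma(x^{\iota/2})=0$ whenever the product is nonzero.

Taking $\iota(2i-1)=\iota(2i)=v_i$ gives $\sigma(x_{v_1}\cdots x_{v_j})=0$. This holds for every functional vanishing on $I_\Gamma+\Theta$ in degree $j$, which proves the lemma. ∎

### A.2 Random faces (Theorem 3 and Corollary 1)

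*Proof of (a).* Choose $j$ with $2j\in\{k+1,k+2\}$. We may assume $\Phi>2j$, since otherwise the bound exceeds one. Let $\xi_1,\dots,\xi_N$ be independent with

$$\mathbb P[\xi_v=n]=(1-s_v)s_v^n,\qquad n\ge0.$$

The support of $\xi$ has the law of $S$.

*Step 1: comparison with a random walk.* Fix *pivots* $b_1<\dots<b_{2j}$, and let $\sum'$ denote a sum over non-pivots. Call $\xi\in\mathbb N^N$ *short* if

$$\sum\nolimits'_{v<b_{2i-1}}\xi_v\le i-1\quad\text{for some }i\le j.$$

We claim that

$$\mathbb P[S\in\Gamma]\le\mathbb P[\xi\text{ is short}].\tag{4}$$

The pivot columns of $T$ form an invertible triangular matrix, so $R/\Theta R$ is spanned by monomials in the non-pivot variables. If such a monomial is not short, its $j$ smallest factors, counted with multiplicity, satisfy the hypothesis of Lemma 1. It therefore vanishes in $R/\Theta R$.

Let $\tilde x^\xi$ be $x^\xi$ with each $x_{b_i}$ replaced by $\theta_i$. By induction on degree, the elements $\tilde x^\xi$ with $\xi$ short span $R$.

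In each degree, express these spanning elements in the monomial basis of $R$ and choose a nonzero maximal minor. A nonzero term of that determinant gives an injection from basis monomials $x^\alpha$ to short vectors $\xi$, such that $x^\alpha$ occurs in $\tilde x^\xi$. The form $\theta_i$ involves only indices $v\le b_i$, and the $s_v$ are nondecreasing. Hence $s^\alpha\le s^\xi$. Summing over all degrees and multiplying by $\prod_v(1-s_v)$ gives (4).

*Step 2: choosing the pivots.* For $\gamma\in(0,1)$ put

$$h_v=\frac{\gamma s_v}{1-\gamma s_v},\qquad H=\frac\gamma{1-\gamma},\qquad\zeta=\gamma\Phi-2j-2H.$$

Then $h_v\le H$ and $H\ln(1/\gamma)\le1$. We will show that $\mathbb P[S\in\Gamma]\le\gamma^{\zeta/2}$, so we may assume $\zeta>0$.

Set $Y_0=0$ and scan $v=1,\dots,N$. If $Y_{v-1}\ge\zeta$, mark $v$ and put $Y_v=Y_{v-1}-1$. Otherwise put $Y_v=Y_{v-1}+2h_v$. Throughout, $Y_v\le\zeta+2H$.

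Let $d_v=1/(1+2h_v)$ and $d_{N+1}=0$. This sequence is nonincreasing, and

$$d_v(Y_v-Y_{v-1})=\frac{2\gamma s_v}{1+\gamma s_v}-\mathbb 1[v\text{ is marked}].$$

Summation by parts gives

$$\gamma\Phi-\#\{\text{marked indices}\}\le\sum_vY_v(d_v-d_{v+1})\le\zeta+2H.$$

So at least $2j$ indices are marked. Take the first $2j$ as the pivots.

*Step 3: the maximal inequality.* The marking rule gives $\sum'_{v<b_{2i-1}}h_v\ge i-1+\zeta/2$ for each $i\le j$. If $\xi$ is short, some initial sum $\sum'(h_v-\xi_v)$ is therefore at least $\zeta/2$. Moreover,

$$\mathbb E\gamma^{\xi_v}=1-h_v/H\le e^{-h_v/H}\le\gamma^{h_v}.$$

The initial products of the variables $\gamma^{\xi_v-h_v}$ over non-pivots thus form a nonnegative supermartingale. Its maximal inequality and (4) give

$$\mathbb P[S\in\Gamma]\le\gamma^{\zeta/2}\le e\,\gamma^{(\gamma\Phi-2j)/2}.$$

Take $\gamma=1-(\Phi-2j)/(2\Phi)$. The right side is then at most $\exp\big(1-(\Phi-2j)^2/(8\Phi)\big)$. ∎

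*Proof of (b).* Set $U_0=0$ and $U_v=\mathbb 1[v\in S](1-U_{v-1})$. The $n=\sum_vU_v$ pairs $\{v,v+1\}$ with $U_v=1$ cover $S$. With $s_{N+1}=0$, consider

$$M=\sum_v\frac{U_v-s_v(1-U_{v-1})}{1+s_v}=\sum_vU_v\Big(\frac1{1+s_v}+\frac{s_{v+1}}{1+s_{v+1}}\Big)-\frac\Phi2.$$

Because the $s_v$ are sorted, every bracket is at least $1$ except the last, which is at least $1/2$. If $S\notin\mathcal C_k$, then $n\ge k/2$, and so $M\ge\Delta/2$ with $\Delta=k-1-\Phi$.

The first expression for $M$ is a sum of martingale differences bounded by one, with total conditional variance at most $V=\Phi/2$. Freedman's inequality [16] gives $\mathbb P[M\ge x]\le\exp(-x^2/(2V+2x/3))$. At $x=\Delta/2$ this is at most $\exp(-\Delta^2/(4k))$. ∎

For each $S\in\mathcal C_k$ there is a polynomial $p_S$ of degree less than $k$ that is nonnegative on $[N]$ and vanishes there exactly on $S$. To build it, take one factor for each covering pair. Use $(q-v)(q-v-1)$ if the pair meets $S$ in $\{v,v+1\}$, use $(q-v)^2$ if it meets $S$ in $\{v\}$, and use $1$ if it misses $S$.

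*Proof of Corollary 1.* The vector $x$ is the unique nonnegative solution exactly when no nonzero $y\in\ker A$ has $y^-\subseteq S$. The supports with this property form a complex that is Radon-free for the columns of $A$. Part (a) gives the lower bound.

For the upper bound, use the columns $(1,v,\dots,v^{k-1})$. If $S\in\mathcal C_k$, then $p_S$ forces every nonnegative solution to be supported in $S$, and the columns in $S$ are independent. Now apply part (b). ∎

### A.3 The threshold for a given distribution (Theorem 2)

*Poissonization.* Failure is monotone in the query set, and an integer $m$ is a median of $\operatorname{Poisson}(m)$. So the probabilities of failure and of separation with $m$ queries are each at most twice their values with $\operatorname{Poisson}(m)$ queries. In the Poisson model, the set $S$ of sampled types has independent inclusions with $s_v=1-e^{-m\pi_v}$. The quantity $\Phi$ of Theorem 3 then equals $\Phi(m)$.

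*Proof of (a).* Represent each type by a row $a_v$ of $E$, in coordinates on the row space. Let $\Gamma$ consist of the sets of types that lie in some agreement set. Failure is the event $S\in\Gamma$.

Suppose that $\sum_v y_va_v=0$ and that $y^+$ lies in $Z(f,f')$. Evaluating the relation at the nonnegative column $(f,f')$ shows that $y^-$ lies in $Z(f,f')$ too. Assumption 1 then gives $y=0$. So $\Gamma$ is Radon-free in $\mathbb R^k$, and Theorem 3(a) applies. The prefactor is $2e<6$. ∎

*Remark.* Suppose the types in each agreement set have at most $\nu$ independent linear relations. Appending $\nu$ generic coordinates to the $a_v$ makes each such set independent. The upper bounds of Theorems 1 and 2 then hold with $k+\nu$ in place of $k$.

*Proof of (b).* Let $\mathcal A\subseteq\mathcal C_k$ be any complex containing all singletons. Let $\mathcal T(\mathcal A)$ be the parity task on queries $0,1,\dots,N$ in which row $0$ is zero and the columns on $[N]$ are $p_S$ for $S\in\mathcal A$. No column is zero, since $|S|<k\le N$.

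This task has spectral rank at most $k$, and its agreement sets are the sets $\{0\}\cup S$ with $S\in\mathcal A$. The columns $p_{\{v\}}$ show that $1,\dots,N$ are distinct types. For $v\in S$, the column $p_{S\setminus v}$ is nonzero at $v$ and zero on the rest of $S$. Hence Assumption 1 holds.

Now sort the masses increasingly, give the remaining mass to query $0$, and take $\mathcal A=\mathcal C_k$. The claim follows from Theorem 3(b) and §2.1. ∎

### A.4 The worst-case budget (Theorem 1)

*A supporting line.* From (2), $\psi'(3/8)<0$, so $s^*<3/8$. Also $\psi(s)\le\frac12+\frac s4-\frac{s^2}3<\frac59$. Define

$$\chi(s)=\frac{1-s}{\psi(s)}=2\int_0^1\frac{(1-s)^t}{1+s}\,dt.$$

Then $\varphi(w)=w\chi(1-e^{-w})$. With $y=(1+s)/(1-s)$, the second derivative of the integrand with respect to $s$ is

$$(1-s)^t(1+s)^{-3}\big[2+2ty-t(1-t)y^2\big].$$

This is positive for $s\le3/8$, where $y^2/4<2$. So $\chi$ is convex on $[0,s^*]$.

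Put $\bar\chi(s)=(1-s)/c(s)$, with $c(0)=1/2$. This function equals $\chi$ up to $s^*$ and is linear afterwards. It is differentiable at $s^*$ because $\psi'(s^*)=0$. Thus $\bar\chi$ is convex and decreasing, with $\bar\chi\le\chi$, $\bar\chi'(0)=-3$ and $\bar\chi(1)=0$.

Define $\beta_1=-1/\bar\chi'(\rho)\ge1/3$ and $\beta_0=1-\rho-\beta_1\bar\chi(\rho)$. The tangent line at $\rho$ gives $1-s\le\beta_1\bar\chi(s)+\beta_0$ on $[0,1]$. Taking $s=1$ shows that $\beta_0\ge0$. Taking $s=1-e^{-w}$ and multiplying by $w$ gives

$$we^{-w}\le\beta_1\varphi(w)+\beta_0w\qquad(w\ge0).\tag{5}$$

*Upper bound.* Work in the Poisson model. Write $c=c(\rho)$ and $\Delta=(K-k-2)/2$. Since $K=m\bar\chi(\rho)$, we have $\beta_1K+\beta_0m=cK$.

If $\Phi(m)\ge K-\Delta$, then Theorem 3(a), applied as in A.3, bounds the failure probability by $\exp(1-\Delta^2/(8K))$.

Suppose instead that $\Phi(m)<K-\Delta$. We bound the missing mass by an exponential moment, as in [17]. Put $w_v=m\pi_v$ and $X=\sum_{v\notin S}w_v$. On failure, every query that distinguishes some pair of models has an unsampled type. Hence $X\ge m(1-\rho)=cK$.

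For $0<\eta<1$, apply (5) at $(1-\eta)w_v$ and use that $\varphi$ is increasing:

$$\ln\mathbb Ee^{\eta X}\le\sum_v\eta w_ve^{-(1-\eta)w_v}\le\frac\eta{1-\eta}\big(\beta_1\Phi(m)+\beta_0m\big)\le\frac\eta{1-\eta}(cK-\beta_1\Delta).$$

Optimizing Markov's inequality over $\eta$ gives

$$\mathbb P[X\ge cK]\le\exp\Big(-\big(\sqrt{cK}-\sqrt{cK-\beta_1\Delta}\big)^2\Big)\le\exp\Big(-\frac{\beta_1^2\Delta^2}{4cK}\Big)\le\exp\Big(-\frac{\Delta^2}{20K}\Big).$$

Doubling to remove the Poissonization proves the tail bound in both cases. The upper bound on $m^*_{\rm gp}$ follows by solving for $K$.

*Lower bound.* We may assume that $k$ is large. Put

$$s=\min\{\rho,s^*\},\qquad w=\ln\frac1{1-s},\qquad N=\Big\lceil\frac{(1+s)k}{2s}\Big\rceil,\qquad\pi=\frac{1-\rho}{1-s}.$$

Use the task $\mathcal T(\mathcal A)$ with $\mathcal A=\{S\in\mathcal C_k:|S|\le sN\}$. Give each type mass $\pi/N$ and query $0$ mass $1-\pi$. Every agreement set has mass at most $1-\pi+\pi s=\rho$, so this is a $(k,\rho)$-task in general position.

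Let $0<\epsilon<1$ and $m\le(1-\epsilon)c(\rho)k/(1-\rho)$. Then $m\pi/N\le(1-\epsilon)w$. In the Poisson model, each type is therefore sampled with probability at most

$$1-(1-s)e^{\epsilon w}\le(1-\epsilon/2)s.$$

Since $s<1/2$ and $2sN/(1+s)\le k+1$, it follows that $\Phi(m)\le(1-\epsilon/3)(k+1)$. Since $sN\ge k/2$, Chebyshev's inequality gives $\mathbb P[|S|>sN]\le8/(\epsilon^2k)$.

Take $\epsilon=C/\sqrt k$ with $C$ large. Together with Theorem 3(b), these bounds give $\mathbb P[S\notin\mathcal A]\le1/5$. With exactly $m$ queries, separation then has probability at most $2/5$. So $L^*_Q=1/2$ with probability at least $3/5>\delta$. ∎

### A.5 Arbitrary tasks (Theorem 4)

We first bound the size of a random set conditioned to be a face. Write $x_+=\max\{x,0\}$.

**Lemma 2.** *Let $\Gamma$ be Radon-free in $\mathbb R^k$ and let $2j>k$. Let $G$ contain each index independently with probability $s\in(0,1)$, conditioned on $G\in\Gamma$. Then*

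$$\mathbb E\big(|G|-(1+s)j\big)_+\le\sqrt{2j}.$$

*Proof.* Apply Lemma 1 with every $b_i=N$. It shows that $R$ is generated in degrees less than $j$ as a module over a polynomial ring in $2j$ variables, acting through the $\theta_i$. Adding the generators one at a time filters $R$ with cyclic graded quotients. Each quotient has the Hilbert series of a downward closed set of monomials in $2j$ variables, shifted by less than $j$.

Let $D$ have law $\mathbb P[D=n]\propto s^n\dim R_n$. By the filtration, this law is a mixture. Each component is a shift by less than $j$ of a sum of $2j$ independent geometric variables, conditioned on a decreasing event. Harris's inequality says that such conditioning can only lower the probability of an increasing event. So $D$ is stochastically at most $j+Y$, where $Y$ is the unconditioned sum. We have

$$j+\mathbb EY=\frac{(1+s)j}{1-s},\qquad\operatorname{Var}Y=\frac{2js}{(1-s)^2}.$$

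On the other hand, $D$ is distributed as $\sum_v\xi_v$, for $\xi$ as in A.2 with all $s_v=s$, conditioned on having support in $\Gamma$. This support has the law of $G$, and $\mathbb E[D\mid G]=|G|/(1-s)$. By Jensen's inequality, the expectation in the lemma is at most $(1-s)\sqrt{\operatorname{Var}Y}\le\sqrt{2j}$. ∎

*Proof of Theorem 4.* Let queries arrive as a Poisson process of rate one, and let $Q_t$ be those that have arrived by time $t$. By A.3 it suffices to treat $Q_m$.

For a multiset $Q$, let $F(Q)$ be the smallest face containing its rows in the cone generated by all rows of $E$. Let $\lambda(Q)$ be the mass of the queries whose rows lie outside $F(Q)$. Put

$$\lambda_t=\lambda(Q_t),\qquad\Lambda_t=\int_0^t\lambda_{t'}\,dt'.$$

Each column of $E$ exposes a face, so failure implies $\lambda_m\ge1-\rho$.

Let $J_t$ be the number of times the face has grown by time $t$. A row outside a face is outside its span, so $J_t\le\operatorname{rank}Q_t\le k$. Call a draw $q\in Q_t$ *essential* if $F(Q_t-q)\ne F(Q_t)$, and put $w_q=\lambda(Q_t-q)-\lambda_t$. For a parameter $\kappa>0$ define

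$$u=\frac\kappa{\kappa+2},\qquad A_t=\sum_{q\text{ essential in }Q_t}(1-\kappa tw_q)_+.$$

*Step 1: a bound at a fixed time.* We claim that

$$\mathbb E(J_t+uA_t-k-2)_+\le2\sqrt{k+2}.\tag{6}$$

Add an independent auxiliary sample of $\operatorname{Poisson}(\kappa t)$ queries, and let $W$ be the set of all draws. Given $W$, the set $Q_t$ contains each draw independently with probability $s=1/(1+\kappa)$. Note that $(1+u)(1+s)=2$.

For $S\subseteq W$, let $B(S)$ be the union of the sets $y^+$ over all linear relations $y$ among the rows of $W$ with $y^+\subseteq S$. If $B(S)\subseteq S'\subseteq S$, then $B(S')=B(S)$. So, given $W$ and $B=B(Q_t)$, the set $G=Q_t\setminus B$ is an independent sample conditioned to lie in the complex

$$\Gamma_B=\{G'\subseteq W\setminus B:B(B\cup G')=B\}.$$

This complex is Radon-free in the quotient by the span of $B$. Indeed, take a relation $y$ in the quotient with $y^+\in\Gamma_B$. It extends to a relation on $W$ whose positive part lies in $B\cup y^+$. Then $y^+\subseteq B(B\cup y^+)=B$, so $y^+$ is empty. The same argument applies to $-y$.

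Apply Lemma 2 with $j=\lfloor(k-\operatorname{rank}B)/2\rfloor+1$. Since $J_t\le\operatorname{rank}B+|G|$, we obtain (6) with $|G|$ in place of $A_t$.

Now suppose that $q$ is essential and that no auxiliary row lies in $F(Q_t)\setminus F(Q_t-q)$. Let $y$ be a relation with $y^+\subseteq Q_t$. Since $F(Q_t)$ is a face, it contains all rows in the support of $y$. All of these rows except that of $q$ then lie in $F(Q_t-q)$, which forces $y_q=0$. Hence $q\in G$.

Given the original process, the condition on auxiliary rows holds with probability $e^{-\kappa tw_q}\ge(1-\kappa tw_q)_+$. The conditional mean of $|G|$ is thus at least $A_t$, and Jensen's inequality gives (6).

*Step 2: integration in time.* Fix $t_0\in[m/2,m]$ and a continuous deterministic weight $\omega:[t_0,m]\to[0,1]$. All sums and integrals below are over $(t_0,m]$. Put

$$\Sigma=\sum_{\text{growth times }t}\omega(t)\big(1-\kappa t(\lambda_{t-}-\lambda_t)\big)_+\ \ge\sum_{\text{growth times }t}\omega(t)+\kappa\int\omega(t)\,t\,d\lambda_t.$$

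Forward in time, the face grows at rate $\lambda_t$. Backward in time, each present draw is removed at rate $1/t$, and the face shrinks exactly when that draw is essential. So each of

$$J_t-\Lambda_t,\qquad\sum_{\text{growth times}}\omega-\int\omega\lambda_t\,dt,\qquad\Sigma-\int\omega A_t\frac{dt}t$$

is a compensated sum of at most $k$ jumps of size at most one. Each therefore has second moment at most $k$. Combining these bounds with (6) gives

$$u\int\omega\,(\lambda_t\,dt+\kappa t\,d\lambda_t)\le\int\omega\,(k-\Lambda_t)\frac{dt}t+\mathcal E,\qquad\mathbb E|\mathcal E|\le C\sqrt k.\tag{7}$$

*Step 3: the constant $\sqrt3/2$.* Take $\kappa=1$, so that $u=1/3$. Put $\vartheta(t)=\sqrt3\ln(m/t)$ and $\omega=\cos\vartheta$. Choose $t_0$ with $\vartheta(t_0)=\pi/6$, which gives $t_0>m/2$. The function

$$V_t=t\lambda_t\cos\vartheta-\sqrt3\,\Lambda_t\sin\vartheta$$

satisfies $dV_t=\omega\,\big(d(t\lambda_t)+3\Lambda_t\,dt/t\big)$. Also $V_m=m\lambda_m$, and $V_{t_0}=\frac{\sqrt3}2(t_0\lambda_{t_0}-\Lambda_{t_0})\le0$ because $\lambda$ is nonincreasing. So (7) gives

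$$m\lambda_m\le3k\int\omega\,\frac{dt}t+3\mathcal E=\frac{\sqrt3}2k+3\mathcal E.$$

On failure the left side is at least $m(1-\rho)$. Markov's inequality for $|\mathcal E|$ gives the first bound of the theorem.

*Step 4: small $\rho$.* Let $\eta=\rho^{1/3}$. We may assume that $\eta$ is below a small absolute constant, since otherwise the first bound implies the second. Take $\kappa=1/\eta$, $\omega=1$ and $t_0=(1-\eta)m$. On failure, $1-\rho\le\lambda_t\le1$ for all $t\le m$, so (7) gives

$$\frac{\eta m(1-\rho-\eta)}{1+2\eta}\le\big(k-(1-\eta)(1-\rho)m\big)\ln\frac1{1-\eta}+\mathcal E.$$

Dividing by the logarithm yields $(2-C\eta)m\le k+|\mathcal E|/\eta$. Markov's inequality gives the second bound. ∎
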